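\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\SSS}{\mathcal{S}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cSP}{c_{\mathcal{SP}}}

\begin{document}

\title{Reconstructing service provider alliances\\ from the prices offered to a logit user}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We recover hidden alliances of service providers from their announced prices, without knowing their costs. The market is the choreography enactment game of Cohen, Cordeiro and Echabbi, on any acyclic network of $m$ services and with any ownership. We assume that the user follows a logit rule with known, arbitrarily small noise, and that its budget and quality scores are observed and continuously distributed. We also assume that costs are constant and that prices satisfy the first-order conditions of each competing group.

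Two rounds then almost surely determine the cost of every enactment, the profit of every group, and the enactments in which each group takes part. They also reveal a member of every alliance without accusing any independent provider. Our main result is a semidefinite program that finds who is allied with whom from at most $2m$ rounds, when each alliance divides its markup by a fixed linear rule. It never links two competitors. Almost surely, it links any two allies of which neither depends on a single outside group for all of its business. Some exception of this kind is necessary. For bounded densities and rational sharing rules, the method succeeds with high probability in time polynomial in the size of the instance, where monetary amounts are counted in unary in units of the noise.
\end{abstract}

\section{Introduction}

Large distributed applications are assembled from services that different companies sell. In a \emph{choreography}, these services interact without a central controller, and the user selects a vendor for each role. The user sees a catalogue and a list of prices. The costs of the vendors, and any agreements between them, remain hidden.

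Cohen, Cordeiro and Echabbi~\cite{CCE} modelled this market as the purchase of a path in a network, and asked for an algorithm that detects alliances. Their test takes the costs as input and compares the margins with one particular division of the profit of the grand coalition. An auditor needs more. The costs are usually unknown, several alliances may operate side by side, and their members have to be named. The network makes this difficult. An alliance of substitutes tends to raise prices, an alliance of complements tends to lower them, and one alliance can contain both kinds.

In this work we treat the problem for a user whose choice is slightly random. The auditor observes the market while the budget and the quality scores of the services fluctuate, by however little. Under the hypotheses of Section~\ref{sec:problem}, we prove the following for every network and every hidden partition of the providers.

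\begin{itemize}
\item Two rounds almost surely determine the cost of every enactment, the number of competing groups, and the profit of each group together with the enactments that use it (Theorem~\ref{th:identify}). A single round is compatible with every partition.
\item From two rounds, $O(m^3)$ arithmetic operations almost surely flag a member of every alliance. They never flag an independent provider (Theorem~\ref{th:flag}).
\item Suppose that alliances divide their markups by fixed linear rules. From at most $2m$ rounds, a semidefinite program almost surely recovers the partition on all providers that are not \emph{captive} to an outside group, and on certain captive ones (Theorem~\ref{th:main}). Theorem~\ref{th:bits} gives a pseudo-polynomial implementation in finite precision.
\end{itemize}

The proofs rest on one observation. The markup of a group is a rational function of the probability that the user buys, and it has a single pole. These poles separate the contributions of different groups. Any positive semidefinite matrix that explains the data then gives rise to bounded rational functions whose poles can only be real. Such functions are constant, and this forces the matrix to describe the true alliances.

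These results concern alliances that maximize their current profit. An alliance that anticipates the audit can imitate independent providers with higher costs, and prices alone cannot reveal this. Section~\ref{sec:vcg} shows that imitation gains nothing when the costs are known and no enactment uses a provider twice.

\section{Problem statement}
\label{sec:problem}

We keep the network of~\cite{CCE}. It is a directed acyclic graph $G$ on $V\cup\{s,t\}$, where $V$ is a set of $m$ services and every service lies on an $s$--$t$ path. An \emph{enactment} is the non-empty set of services on such a path, and $\QQ$ is the set of enactments. Each service belongs to one of $n$ providers, which form the set $\SSS$. Every provider owns at least one service. Service $w$ has a real operating cost $c_w$ and a real announced price $d_w$. For a vector $d\in\R^V$ we write $d(Q)=\sum_{w\in Q}d_w$.

A hidden partition $\Pi$ divides $\SSS$ into \emph{blocks}. A block with two or more members is an \emph{alliance}. A provider that is alone in its block is \emph{independent}.

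The market runs in rounds. In each round the user has a budget $p$ and a quality penalty $q_w$ for each service, such as the monetary equivalent of its latency. The providers see $(p,q)$ and then announce $d$. We make the following hypotheses.

\begin{itemize}
\item The user selects $Q$ with probability proportional to $e^{-(d(Q)+q(Q))/\eta}$, and declines with probability proportional to $e^{-p/\eta}$. The noise level $\eta>0$ is arbitrary. The user of~\cite{CCE} is the limit $\eta\to0$ with $q=0$.
\item The prices are \emph{stationary}: the expected profit of each block has derivative zero with respect to each price that the block controls. Every pure Nash equilibrium between the blocks is stationary. If there are several stationary vectors, an adversary may choose among them.
\item The costs and the partition are the same in all rounds. Given the earlier rounds, $(p,q)$ has a density on $\R^{m+1}$, whose support may be arbitrarily small.
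\item The auditor knows $G$, the owners and $\eta$, and observes $(p,q,d)$ in each round. It knows neither $c$ nor $\Pi$.
\end{itemize}

We take $\eta$ as the unit of money, so that $\eta=1$. Observations are exact real numbers, except in Section~\ref{sec:bits}.

Some noise is necessary. Take two disjoint paths with two services each, four providers, and a deterministic user. The grand coalition can price the better path so that it exhausts the budget, and price both other services prohibitively. These prices are also a Nash equilibrium of four independent providers. Hence no number of rounds distinguishes the two situations.

\begin{definition}
The \emph{footprint} $F_A$ of a set $A$ of providers is the set of enactments that contain a service of $A$. A provider $i$ is \emph{captive} if $F_{\{i\}}\subseteq F_B$ for some block $B$ that does not contain $i$.
\end{definition}

A block holds nobody captive if each of its services has a substitute outside the block, that is, a service with the same predecessors and successors. Next, suppose that a block owns an entire enactment, as \cite{CCE} requires of a coalition. Then no provider on that enactment is captive, and no other block has the same footprint.

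\section{Least squares and polynomials}

We recall the facts that we use. A non-zero real rational function vanishes only on a null set. A smooth map from an open subset of $\R^N$ to $\R^N$ sends null sets to null sets.

\paragraph{Weighted least squares \cite{BT}.}
Consider an overdetermined linear system of full column rank. For any positive weights on the equations, the least-squares solution is a convex combination of the solutions of the non-singular square subsystems. In particular, it is bounded uniformly in the weights.

\medskip
The remaining facts are needed only in Section~\ref{sec:bits}.

\paragraph{The Remez inequality \cite{BG}.}
Let $P$ be a polynomial of degree at most $\kappa$, let $X\subset\R^N$ be a convex body, and let $X'\subseteq X$ have positive measure. Then
\[
\sup_X|P|\le\bigl(4N\,|X|/|X'|\bigr)^{\kappa}\,\sup_{X'}|P|.
\]
By interpolation, the coefficients of $P$ are at most $2^{O(\kappa N)}\sup_{J^N}|P|$, for any fixed interval $J$.

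\paragraph{Integer data.}
Consider an integer polynomial of degree $\kappa$ with coefficients of $b$ bits. Its roots have modulus at most $2^{b+1}$, and distinct roots are at least $2^{-\poly(\kappa,b)}$ apart~\cite{Mahler}. For an integer matrix, the product of the squares of the non-zero singular values is a positive integer. So if the matrix has $N$ columns and norm at most $\Gamma$, its non-zero singular values are at least $\Gamma^{-N}$.

\section{The choreography enactment pricing game with a logit user}

Put $z_w=e^{-d_w-q_w}$, $z^Q=\prod_{w\in Q}z_w$ and $Y=\sum_{Q\in\QQ}z^Q$. The user buys with probability $\sigma=Y/(Y+e^{-p})$. Given that it buys, it selects $Q$ with probability $\nu(Q)=z^Q/Y$. We call $(z,\sigma)\in(0,\infty)^m\times(0,1)$ the \emph{state}. The auditor can compute it. We write $\E$ for expectation under $\nu$, and for functions $f,g$ on $\QQ$ we put
\[
\langle f,g\rangle=\E[fg]-\sigma\,\E f\,\E g.
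\]
This form is positive definite, since $\sigma<1$.

For $M>1$, let $z(Q,M)$ have coordinates $M$ on $Q$ and $1/M$ elsewhere. At this point every other enactment has weight at most $z^Q/M$, so $\nu(Q)\ge1-2^m/M$. To \emph{concentrate on $Q$} means to let $M\to\infty$.

Let $\one_w$ be the indicator function of the enactments that contain $w$. For a non-empty set $A$ of providers, let $L_A$ be the span of the functions $\one_w$ over the services of $A$. For $d\in\R^V$, let $d[A]=\sum d_w\one_w\in L_A$, with the sum over the same services. We abbreviate $L_{\{i\}}$ and $d[\{i\}]$ to $L_i$ and $d[i]$. With $x=d-c$, the \emph{markup} of $A$ is $x[A]$ and its expected profit is $\sigma\E x[A]$.

Let $h_A$ be the orthogonal projection in $L^2(\nu)$ of the constant function $1$ onto $L_A$. Thus $\E[fh_A]=\E f$ for all $f\in L_A$. Define
\begin{equation}\label{eq:g}
\lambda_A=\E h_A=\E h_A^2,\qquad g_A=\frac{h_A}{1-\sigma\lambda_A}.
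\end{equation}
Both $h_A$ and $\lambda_A$ are rational functions of $z$. They are defined at every positive $z$ and depend on it only through $\nu$.

\begin{lemma}\label{lem:markup}
Let $A$ and $B$ be non-empty sets of providers.
\begin{enumerate}
\item For every service $w$ of $A$ we have $0<\E\one_w\le\lambda_A\le\nu(F_A)$. If $\lambda_A=\lambda_B$ as functions of $z$, then $F_A=F_B$.
\item The prices of $A$ are stationary if and only if
\begin{equation}\label{eq:foc}
\langle f,x[A]\rangle=\E f\qquad\text{for all }f\in L_A,
\end{equation}
and this holds if and only if $x[A]=g_A$. The profit of $A$ is then $\sigma\lambda_A/(1-\sigma\lambda_A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The space $L_A$ contains the line spanned by $\one_w$, and it lies in the space of functions supported on $F_A$. The projections of $1$ onto these two spaces have squared norms $\E\one_w$ and $\nu(F_A)$. This gives the inequalities. When we concentrate on $Q$, they show that $\lambda_A$ tends to $1$ if $Q\in F_A$, and to $0$ otherwise. So $\lambda_A$ determines $F_A$.

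The derivative of the profit of $A$ in the direction $f\in L_A$ is $\sigma(\E f-\langle f,x[A]\rangle)$, which gives~\eqref{eq:foc}. We have $\langle f,h_A\rangle=(1-\sigma\lambda_A)\E f$, so $g_A$ solves~\eqref{eq:foc}. By positive definiteness it is the only solution in $L_A$.
\end{proof}

We do not claim that a pure Nash equilibrium always exists. Our weaker hypothesis, however, can always be met.

\begin{lemma}\label{lem:exist}
For all $\Pi$, $c$, $p$ and $q$, there is a stationary price vector.
\end{lemma}

\begin{proof}
At any prices, $Q$ is bought with probability at most $e^{p-c(Q)-q(Q)}e^{-x(Q)}$. Since $ue^{-u}\le1$ for all real $u$, the total profit is at most $T_0=\sum_Qe^{p-c(Q)-q(Q)}$. Fix $T>T_0+1$.

For each block $A$, the closed convex hull $H_A\subset L_A$ of the values of $h_A$ is compact, by the least-squares bound. Given pairs $(f_A,\theta_A)\in H_A\times[1,T]$, the markups $x[A]=\theta_Af_A$ determine $\nu$ and $\sigma$. Map these pairs to $\bigl(h_A,\min\{T,1/(1-\sigma\lambda_A)\}\bigr)$. This map is continuous, so it has a fixed point by Brouwer's theorem.

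At the fixed point, block $A$ earns $\theta_A\sigma\lambda_A\ge0$. If $\theta_A=T$, then $\sigma\lambda_A\ge1-1/T$, and $A$ earns at least $T-1>T_0$. This is impossible. Hence $x[A]=g_A$ for every block.
\end{proof}

The state depends on the prices, which the adversary selects. The next lemma shows that the adversary cannot steer it into an exceptional set.

\begin{lemma}\label{lem:generic}
Let $\mathcal N$ be a null set of states, fixed before a round. Suppose that membership in $\mathcal N$ depends only on $(\nu,\sigma)$. Then the state of that round is almost surely outside $\mathcal N$.
\end{lemma}

\begin{proof}
Let $\xi(z,\sigma)\in\R^V$ be the vector of least norm with $\xi[\SSS]=\sum_{A\in\Pi}g_A$. It is a fixed linear image of the right-hand side. So it is smooth and depends only on $(\nu,\sigma)$. Define
\[
\Phi(z,\sigma)=\Bigl(\ln\frac{\sigma}{1-\sigma}-\ln Y(z),\ -\ln z-c-\xi(z,\sigma)\Bigr)\in\R^{m+1}.
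\]
Suppose that $d$ is stationary for $(p,q)$ and that its state $(z,\sigma)$ is in $\mathcal N$. Put $z'_w=e^{-c_w-\xi_w(z,\sigma)-q_w}$. By Lemma~\ref{lem:markup}, the vectors $d$ and $c+\xi$ have the same sum on every enactment. Hence $z'$ and $z$ give the same $Y$ and $\nu$. It follows that $(z',\sigma)\in\mathcal N$ and $(p,q)=\Phi(z',\sigma)$. The set $\Phi(\mathcal N)$ is null and $(p,q)$ has a density, which proves the lemma.
\end{proof}

\paragraph{Example.}
The network in the main example of~\cite{CCE} has the enactments $u_1w_1$, $u_2w_1$, $u_2w_2$ and $u_3w_2$. Provider~1 owns $u_1$ and $u_3$. Providers 2, 3 and 4 own $u_2$, $w_1$ and $w_2$, respectively.

If provider~1 is independent, then $h_{\{1\}}=\one_{u_1}+\one_{u_3}$, so its two prices move together. If it belongs to the alliance $A=\{1,3\}$, then $h_A=\one_{w_1}+\one_{u_3}$ and $\lambda_A=1-\nu(u_2w_2)$. Now $u_1$ is sold at cost, and the price of $u_3$ moves with that of $w_1$. In general $h_A$ varies with $z$, and the prices of allies need not move in step.

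\section{Detecting alliances from two rounds}

\begin{lemma}\label{lem:poles}
Let $\mathcal A$ and $\mathcal B$ be finite families of non-empty sets of providers, and let $\delta$ be a fixed function on $\QQ$. Suppose that
\[
\sum_{A\in\mathcal A}g_A-\sum_{B\in\mathcal B}g_B=\delta
\]
on a set of states of positive measure. Then $\delta=0$, and there is a bijection between $\mathcal A$ and $\mathcal B$ that preserves the functions $\lambda$.
\end{lemma}

\begin{proof}
Both sides are rational, so the identity holds for every positive $z$ as an identity of rational functions of $\sigma$. Every $\lambda$ is positive, so letting $\sigma\to\infty$ gives $\delta=0$. Taking expectations, we obtain
\[
\sum_{A\in\mathcal A}\frac{\lambda_A}{1-\sigma\lambda_A}=\sum_{B\in\mathcal B}\frac{\lambda_B}{1-\sigma\lambda_B}.
\]
Each term has a simple pole at $\sigma=1/\lambda$ with residue $-1$. Choose $z$ at which distinct functions $\lambda$ take distinct values. Comparing residues shows that each function occurs equally often on the two sides.
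\end{proof}

A pair $(\Pi',c')$ \emph{explains} a round if the observed prices are stationary for the partition $\Pi'$ and the costs $c'$. Every partition explains a single round with suitable real costs: choose $c'$ with $c'[B]=d[B]-g_B$ for all $B\in\Pi'$.

\begin{theorem}\label{th:identify}
Almost surely, every pair $(\Pi',c')$ that explains two rounds has the following properties.
\begin{enumerate}
\item We have $c'(Q)=c(Q)$ for every enactment $Q$.
\item There is a bijection between $\Pi$ and $\Pi'$ that preserves the footprint of each block and its profit in each round.
\item Two providers that are not captive share a block in $\Pi'$ if and only if they do in $\Pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are finitely many partitions, so we may fix $\Pi'$. Let $\delta$ be the value of $\sum_{A\in\Pi}g_A-\sum_{B\in\Pi'}g_B$ in the first round. If $(\Pi',c')$ explains a round, this difference equals $(c'-c)[\SSS]$ in that round. So if both rounds are explained, it equals $\delta$ in the second round as well.

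If the states where the difference equals $\delta$ form a null set, this event has probability zero by Lemma~\ref{lem:generic}. Otherwise Lemma~\ref{lem:poles} applies, and together with Lemma~\ref{lem:markup} it gives (1) and (2).

If $i$ is not captive, exactly one block of $\Pi$ has a footprint that contains $F_{\{i\}}$. By (2), its image is the only such block of $\Pi'$. That image must therefore contain $i$, which proves (3).
\end{proof}

Theorem~\ref{th:identify} suggests a search over all partitions. No search is needed to decide whether an alliance exists. Algorithm~\ref{alg:flag} computes the cost that each provider would have if it were independent, and checks that this cost does not change.

\begin{algorithm}[ht]
\KwIn{$G$, the owners, and $(p,q,d)$ for two rounds}
\KwOut{A set of flagged providers}
\ForAll{providers $i$}{
compute the function $d[i]-g_{\{i\}}$ in each of the two rounds\;
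\lIf{the two functions differ}{flag $i$}
}
\caption{Alliance detection.}
\label{alg:flag}
\end{algorithm}

\begin{theorem}\label{th:flag}
Algorithm~\ref{alg:flag} never flags an independent provider. Almost surely, it flags at least one member of every alliance. Given the states, it uses $O(m^3)$ arithmetic operations.
\end{theorem}

\begin{proof}
For an independent provider both functions equal $c[i]$. If no member of an alliance $A$ is flagged, then $g_A-\sum_{i\in A}g_{\{i\}}$ has the same value in both rounds. The families $\{A\}$ and $\{\{i\}:i\in A\}$ have different sizes. By Lemmas~\ref{lem:poles} and~\ref{lem:generic}, this event has probability zero.

Dynamic programming on $G$ gives the total weight of the paths between all pairs of vertices in $O(m^3)$ operations, and hence all moments $\E[\one_u\one_w]$. Gaussian elimination then gives each $h_{\{i\}}$. Finally, a function $f\in L_i$ is zero exactly when $\E f^2=0$.
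\end{proof}

Captive providers are a real obstacle. Let $G$ be a single path with one provider per service. A block is stationary exactly when its total markup is $1/(1-\sigma)$. Take positive numbers $a_i$ with sum $2$, and suppose that provider $i$ announces $a_i/(1-\sigma)$ in every round. Once two values of $\sigma$ have been seen, a partition explains the data if and only if the $a_i$ sum to $1$ on each block. With four providers and $a_i=1/2$, the three pairings are indistinguishable. With general $a_i$, finding an explanation is the NP-hard \textsc{Partition} problem.

\section{Reconstructing the alliances}

Stationarity fixes the markup of a block, but it does not always fix the contributions of the members. Call a block $A$ \emph{rigid} if the sum $L_A=\sum_{i\in A}L_i$ is direct. The members of a rigid block cannot move markup between themselves without changing the price of some enactment.

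\begin{definition}
A block $A$ has a \emph{fixed sharing rule} if there are linear maps $R_i:L_A\to L_i$, for $i\in A$, whose sum is the identity and such that $x[i]=R_i\,x[A]$ in every round.
\end{definition}

Every rigid block has a fixed sharing rule, and so does every independent provider. Another example is a pair of providers in series that split their markup in fixed proportions. In this section we assume that every block has such a rule. The auditor does not know the rules.

\begin{definition}
A provider $i$ in a block $A$ is \emph{exposed} if at least one of the following holds:
\begin{enumerate}
\item[(a)] $i$ is not captive;
\item[(b)] $A$ is rigid, no other block has the same footprint, and $R_ih_A$ is not identically zero (that is, $i$ does not sell at cost in every state).
\end{enumerate}
\end{definition}

\subsection{A semidefinite program}

The unknowns are a symmetric $n\times n$ matrix $\Theta$ and a vector $\gamma_i\in\R^V$ for each provider $i$. We require $\Theta\succeq0$ and $\Theta_{ii}=1$. For each observed round and each service $w$, with owner $i$, we add the linear constraint
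\begin{equation}\label{eq:sdp}
\Bigl\langle\one_w,\ \sum_{j\in\SSS}\Theta_{ij}\,d[j]-\gamma_i[\SSS]\Bigr\rangle=\E\one_w.
\end{equation}
Its coefficients are computed from $d$, $\sigma$ and the moments $\E[\one_u\one_w]$.

Let $\Theta^*_{ij}=1$ if $i$ and $j$ share a block, and $\Theta^*_{ij}=0$ otherwise. Let $\gamma_i^*$ agree with $c$ on the services of the block of $i$, and vanish elsewhere. By~\eqref{eq:foc}, the point $(\Theta^*,\gamma^*)$ is feasible.

For a provider $j$ in a block $A$, put $k_j=R_jh_A$, so that $x[j]=k_j/(1-\sigma\lambda_A)$. We use this formula to regard $x[j]$ as a function of the state. Define $\gamma_i'\in\R^V$ by $\gamma'_{i,u}=\gamma_{i,u}-\Theta_{ij}c_u$, where $j$ is the owner of $u$. Then~\eqref{eq:sdp} becomes
\begin{equation}\label{eq:identity}
\Bigl\langle\one_w,\ \sum_{j\in\SSS}\Theta_{ij}\,x[j]-\gamma_i'[\SSS]\Bigr\rangle=\E\one_w,
\end{equation}
which makes sense at every state.

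\begin{lemma}\label{lem:saturate}
Almost surely, every solution of the equations from $n+m$ rounds satisfies~\eqref{eq:identity} at all states.
\end{lemma}

\begin{proof}
Fix $w$, and let $\phi_w\in\R^{n+m}$ have the entries $\langle\one_w,x[j]\rangle$ for $j\in\SSS$ and $\langle\one_w,\one_u\rangle$ for $u\in V$. After we subtract the true solution, \eqref{eq:identity} says that $(\Theta_{i\cdot}-\Theta^*_{i\cdot},-\gamma_i')$ is orthogonal to $\phi_w$.

Let $W_w$ be the span of $\phi_w$ over all states. If the vectors observed so far do not span $W_w$, take a unit vector $\omega\in W_w$ orthogonal to them. Then $\omega\cdot\phi_w$ is a non-zero rational function that depends only on $(\nu,\sigma)$. By Lemma~\ref{lem:generic} it is almost surely non-zero in the next round, so the span grows. After $n+m$ rounds the span is $W_w$.
\end{proof}

We now group the blocks into \emph{classes}, putting two blocks in the same class when their functions $\lambda$ coincide. We identify a class $C$ with the set of its providers. It has a number $n_C$ of blocks, a common function $\lambda_C$, and, by Lemma~\ref{lem:markup}, a common footprint $F_C$. Define $y_C,\tau_C\in\R^{\SSS}$ and functions $K_{iC}$ on $\QQ$ by
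\[
y_{C,j}=\begin{cases}\E k_j/\lambda_C&\text{if }j\in C,\\0&\text{otherwise,}\end{cases}
\qquad\tau_C=\Theta y_C,\qquad K_{iC}=\sum_{j\in C}\Theta_{ij}k_j.
\]
These are rational functions of $z$. The entry $y_{C,j}$ is the share of $j$ in the profit of its block, so the entries of $y_C$ sum to $n_C$. Note also that $\E K_{iC}=\lambda_C\tau_{C,i}$. The next two lemmas do not use positive semidefiniteness.

\begin{lemma}\label{lem:linear}
Let $\Theta$ be symmetric, and suppose that~\eqref{eq:identity} holds at all states. Then, for all positive $z$, all providers $i$ and all distinct classes $C,C'$,
\begin{align}
&\E[fK_{iC}]=\tau_{C,i}\,\E f\quad\text{for all }f\in L_i,\label{eq:residue}\\
&\textstyle\sum_C\tau_{C,i}=1,\label{eq:sum}\\
&y_C^\top\Theta y_C=n_C,\qquad y_{C'}^\top\Theta y_C=0,\label{eq:orth}\\
&\textstyle\sum_{j,l\in C}\Theta_{jl}\,\E[k_jk_l]=n_C\lambda_C.\label{eq:energy}
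\end{align}
\end{lemma}

\begin{proof}
Write $\delta=\gamma_i'[\SSS]$. For $f\in L_i$, Equation~\eqref{eq:identity} gives the rational identity
\[
\sum_C\frac{\E[fK_{iC}]-\sigma\lambda_C\tau_{C,i}\,\E f}{1-\sigma\lambda_C}-\E[f\delta]+\sigma\,\E f\,\E\delta=\E f.
\]
Take $f=\one_w$ and let $\sigma\to\infty$. All terms except the last one on the left stay bounded, so $\E\delta=0$ for every $z$. Concentrating on each enactment gives $\delta=0$.

By continuity it suffices to treat points $z$ where the values $\lambda_C$ are distinct. The residue at $\sigma=1/\lambda_C$ must vanish, which is~\eqref{eq:residue}. The term of class $C$ then equals $\tau_{C,i}\E f$, which gives~\eqref{eq:sum}.

Now take $f=k_i$ in~\eqref{eq:residue}, and sum over the providers $i$ of a class $C'$, which may equal $C$:
\begin{equation}\label{eq:cross}
\sum_{i\in C'}\sum_{j\in C}\Theta_{ij}\,\E[k_ik_j]=\lambda_{C'}\;y_{C'}^\top\Theta y_C.
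\end{equation}
The left-hand side is symmetric in $C$ and $C'$. Hence $(\lambda_C-\lambda_{C'})\,y_{C'}^\top\Theta y_C=0$, which is the second part of~\eqref{eq:orth}. Multiplying~\eqref{eq:sum} by $y_{C,i}$ and summing over $i$ gives the first part. Finally, \eqref{eq:cross} with $C'=C$ is~\eqref{eq:energy}.
\end{proof}

\begin{lemma}\label{lem:real}
Under the hypotheses of Lemma~\ref{lem:linear}, fix all coordinates of $z$ at positive values except one, which we call $\zeta$. Then $\tau_{C,i}=P(\zeta)/\Delta(\zeta)$ for real polynomials $P$ and $\Delta$, where $\Delta$ does not depend on $\Theta$ and has all its roots in $(-\infty,0]$.
\end{lemma}

\begin{proof}
For each block $B$ in $C$, choose a basis of $L_B$ among the functions $\one_u$. Its Gram matrix for the weights $z^Q$ has the form $N_0+\zeta N_1$. Here $N_0$ and $N_1$ are real and positive semidefinite, and their sum is positive definite. Suppose that $(N_0+\zeta N_1)v=0$ for a complex $\zeta$ and a complex vector $v\ne0$. Then $v^*N_0v+\zeta\,v^*N_1v=0$, where the two quadratic forms are non-negative and not both zero. So $\zeta\in(-\infty,0]$.

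By Cramer's rule, $\det(N_0+\zeta N_1)$ is a denominator for $h_B$, and thus for every $k_j$ with $j\in B$. For a service $w$ of $i$, Equation~\eqref{eq:residue} gives
\[
\tau_{C,i}=\frac{\sum_{Q\ni w}z^QK_{iC}(Q)}{\sum_{Q\ni w}z^Q}.
\]
The denominator here is a non-zero affine function of $\zeta$ with non-negative coefficients. Let $\Delta$ be its product with the determinants of the blocks in $C$.
\end{proof}

\begin{theorem}\label{th:main}
Suppose that every block has a fixed sharing rule. After $n+m$ rounds, almost surely, every feasible $\Theta$ satisfies $\Theta_{ij}=\Theta^*_{ij}$ for all exposed providers $i$ and $j$. In particular, if all providers are exposed, then $\Theta^*$ is the only feasible matrix.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:saturate}, we may apply Lemmas~\ref{lem:linear} and~\ref{lem:real}.

\emph{The vectors $\tau_C$ are constant.} Vary one coordinate $\zeta$, as in Lemma~\ref{lem:real}. The equation $y_C^\top\Theta y_C=n_C$ is an identity of rational functions of $\zeta$. It therefore holds at all but finitely many real $\zeta$, including negative ones. Since $\Theta\succeq0$, the Cauchy--Schwarz inequality gives
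\[
\tau_{C,i}^2\le\Theta_{ii}\cdot y_C^\top\Theta y_C=n_C
\]
at all these points. So $\tau_{C,i}$ has no real pole. By Lemma~\ref{lem:real} it has no other pole. It is thus a bounded polynomial, hence constant. This holds for every coordinate, so $\tau_C$ does not depend on $z$.

\emph{If $F_{\{i\}}\not\subseteq F_C$, then $\tau_{C,i}=0$.} Take an enactment $Q\notin F_C$ that contains a service $w$ of $i$. By Cauchy--Schwarz, $K_{iC}^2\le\sum_{j,l\in C}\Theta_{jl}k_jk_l$ pointwise. With~\eqref{eq:residue} and~\eqref{eq:energy}, this gives
\begin{equation}\label{eq:small}
|\tau_{C,i}|\;\E\one_w\le\E|K_{iC}|\le\sqrt{n_C\lambda_C}.
\end{equation}
When we concentrate on $Q$, we have $\E\one_w\to1$ and $\lambda_C\to0$. The constant $\tau_{C,i}$ is therefore zero.

\emph{Exposed providers.} Fix a point $z$ at which every $k_j$ that is not identically zero is non-zero. Write $\|v\|^2=v^\top\Theta v$, and let $e_i$ be the $i$-th unit vector. Let $i$ be an exposed provider in a block $A$. No other block has footprint $F_A$, so $A$ is a class by itself and $\|y_A\|=1$. We claim that $\|e_i-y_A\|=0$.

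In case (a), we have $\tau_{C,i}=0$ for every class $C\ne A$. By~\eqref{eq:sum},
\begin{equation}\label{eq:casea}
(e_i-y_A)^\top\Theta(e_i-y_A)=2-2\tau_{A,i}=2\sum_{C\ne A}\tau_{C,i},
\end{equation}
and this is zero.

In case (b), we use $\sum_{j\in A}k_j=h_A$ and $\E[k_jh_A]=\lambda_Ay_{A,j}$. Expanding with~\eqref{eq:orth} and~\eqref{eq:energy}, we find
\begin{equation}\label{eq:caseb}
\sum_{j,l\in A}\E[k_jk_l]\,(e_j-y_A)^\top\Theta(e_l-y_A)=\lambda_A-2\lambda_A+\lambda_A=0.
\end{equation}
Since $A$ is rigid, the non-zero functions $k_j$ are linearly independent, so their Gram matrix is positive definite. Equation~\eqref{eq:caseb} says that its inner product with a positive semidefinite matrix is zero. The second matrix must then vanish, which proves the claim.

Hence, for exposed providers $i\in A$ and $j\in B$, we have $\Theta_{ij}=y_A^\top\Theta y_B$. By~\eqref{eq:orth}, this is $1$ if $A=B$ and $0$ otherwise.
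\end{proof}

The auditor does not know which providers are exposed, and Algorithm~\ref{alg:link} does not need to know. Since $\Theta^*$ is feasible, the algorithm never links providers from different blocks, even without fixed sharing rules. Under the hypothesis of Theorem~\ref{th:main}, it almost surely links any two exposed allies. It then recovers $\Pi$ exactly whenever all members of alliances are exposed.

\begin{algorithm}[ht]
\KwIn{$G$, the owners, and $(p,q,d)$ for $n+m$ rounds}
\KwOut{A set of links between providers}
build the constraints $\Theta\succeq0$, $\Theta_{ii}=1$ and~\eqref{eq:sdp}\;
\ForAll{pairs $i\ne j$}{
\lIf{no feasible point has $\Theta_{ij}=0$}{link $i$ and $j$}
}
\caption{Alliance reconstruction.}
\label{alg:link}
\end{algorithm}

\subsection{Finite precision}
\label{sec:bits}

Exact semidefinite feasibility is not known to be decidable in polynomial time. Our program has a gap that makes approximate solutions sufficient.

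\begin{theorem}\label{th:bits}
Let $\ell\ge m$ be a known integer with the following properties:
\begin{itemize}
\item all costs, prices, penalties and budgets have absolute value at most $\ell$, in units of $\eta$;
\item the conditional densities of $(p,q)$ are at most $2^\ell$;
\item every block has a fixed sharing rule, given by rational matrices of encoding length at most $\ell$ that act on the coefficients of the functions $\one_w$.
\end{itemize}
There is an algorithm that reads $\poly(\ell)$ bits of the observations of $n+m$ rounds and runs in time $\poly(\ell)$. It never links providers from different blocks. With probability at least $1-2^{-\ell}$, it links all pairs of exposed allies.
\end{theorem}

\begin{proof}
We use a tolerance $\eps=2^{-\poly(\ell)}$, which is chosen last. The letter $\Gamma$ denotes bounds of the form $2^{\poly(\ell)}$. They may change from line to line, but they depend neither on $\eps$ nor on the parameter $\rho$ below.

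For each pair $i\ne j$, minimize the largest absolute residual in~\eqref{eq:sdp}. The constraints are that $\Theta$ is positive semidefinite with unit diagonal, that $\Theta_{ij}=0$, and that the entries of $\gamma$ lie in $[-\ell,\ell]$. In its free coordinates this domain is a convex body, and it contains a ball of radius $1/2$ around $(I,0)$. The coefficients of the residuals can be computed to precision $\eps/\Gamma$ from $\poly(\ell)$ bits of the data. So the ellipsoid method~\cite{GLS} estimates the minimum within $\eps/3$ in polynomial time. Link $i$ and $j$ if the estimate exceeds $\eps/2$.

For providers in different blocks the minimum is zero, so they are never linked. It remains to show that, with the stated probability, residuals of at most $\eps$ force $\Theta_{ij}>0$ for exposed allies.

\emph{Step 1: passing to an exact identity.} By Cramer's rule, the entries of $\phi_w$ are ratios of integer polynomials in $(z,\sigma)$ with a common denominator. The degrees are at most some $\kappa=\poly(\ell)$, and the coefficients are at most $\Gamma$. The map from $\omega$ to the coefficients of the numerator of $\omega\cdot\phi_w$ is an integer matrix with kernel $W_w^\perp$. By the singular value bound, this numerator has a coefficient of size at least $1/\Gamma$ for every unit vector $\omega\in W_w$.

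In Lemma~\ref{lem:generic}, the norm of $\xi$ at an observed state is at most that of $d-c$. Hence $(z',\sigma)$ lies in a box $[1/\Gamma,\Gamma]^m\times[1/\Gamma,1-1/\Gamma]$. On this box $\Phi$ is $\Gamma$-Lipschitz. Indeed, $1-\sigma\lambda_A\ge1-\sigma$, and the Gram determinants have non-negative integer coefficients by the Cauchy--Binet formula, so all denominators are at least $1/\Gamma$.

By the Remez inequality, the part of the box where $|\omega\cdot\phi_w|\le\alpha$ has measure at most $\Gamma\alpha^{1/\kappa}$. The same kind of bound holds for its image under $\Phi$, and so for the probability that the next state satisfies this inequality. Choose $\alpha=2^{-\poly(\ell)}$ to make this probability at most $2^{-\ell}/(2m^2)$.

Now follow the proof of Lemma~\ref{lem:saturate}. With probability at least $1-2^{-\ell}$, for every $w$, each of the first $\dim W_w$ observed vectors $\phi_w$ is at distance at least $\alpha$ from the span of the earlier ones. These vectors have norm at most $\Gamma$, so their least singular value on $W_w$ is at least $1/\Gamma$. We assume this event from now on.

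If all residuals are at most $\eps$, then the component of $(\Theta_{i\cdot}-\Theta^*_{i\cdot},-\gamma_i')$ in $W_w$ is at most $\Gamma\eps$, for each service $w$ and its owner $i$. Consider the integer linear system in $(\Theta-\Theta^*,\gamma')$ that expresses symmetry, the unit diagonal, and~\eqref{eq:identity} at all states. Our point satisfies this system up to $\Gamma\eps$. By the singular value bound, it is within $\Gamma\eps$ of an exact solution. Let $\Theta'$ be the matrix of that solution. Then $\Theta'+\eps'I\succeq0$, where $\eps'=\Gamma\eps\le1$. Lemmas~\ref{lem:linear} and~\ref{lem:real} apply to $\Theta'$, and so do the identities~\eqref{eq:casea} and~\eqref{eq:caseb}. From now on $\tau_C=\Theta'y_C$.

\emph{Step 2: the vectors $\tau_C$ are nearly constant.} Take a coordinate line through a positive rational point of encoding length $\poly(\ell)$, and a small $\rho>0$. Cauchy--Schwarz for $\Theta'+\eps'I$ gives $|\tau_{C,i}|\le3n$ wherever $\eps'\,y_C^\top y_C\le1$. On the line, $y_C$ is a ratio of integer polynomials of polynomial degree with coefficients at most $\Gamma$. A non-zero integer polynomial of degree at most $\kappa$ has modulus at least $(\rho/2\kappa)^\kappa$ outside a set of measure $\rho$. So if $\eps'\le(\rho/\Gamma)^{\poly(\ell)}$, then $|\tau_{C,i}|\le3n$ on $[-1/\rho,1/\rho]$ outside a set of measure $\rho$.

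Write $\tau_{C,i}=P/\Delta$ as in Lemma~\ref{lem:real}, scaled so that $\Delta$ has integer coefficients of size at most $\Gamma$. Let $r$ be a root of $\Delta$ of multiplicity $\mu$. Then $|P|\le\Gamma\rho^\mu$ on at least half of $[r-\rho,r+\rho]$, and hence on all of it by the Remez inequality. So the Taylor coefficients of $P$ at $r$ of order less than $\mu$ are at most $\Gamma\rho$. Distinct roots are at least $1/\Gamma$ apart, so all principal parts of $P/\Delta$ have coefficients at most $\Gamma\rho$.

The polynomial part of $P/\Delta$ is then at most $3n+1$ in modulus on at least half of $[1/(2\rho),1/\rho]$. By the Remez inequality, its non-constant coefficients are at most $\Gamma\rho$. All poles are non-positive, so $\tau_{C,i}$ varies by at most $\Gamma\rho$ on $[1/\Gamma,\Gamma]$. Changing one coordinate at a time gives the same bound between any two positive rational points of encoding length $\poly(\ell)$.

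\emph{Step 3: conclusion.} Choose a positive integer point $z^0$, with coordinates at most $\poly(\ell)$, at which every $k_j$ that is not identically zero is non-zero. Such a point exists because the degrees are polynomial. Let $\|\cdot\|$ be the seminorm of $\Theta'+\eps'I$, and let $i\in A$ be exposed. We choose $\rho$, and then $\eps$, of the form $2^{-\poly(\ell)}$ and small enough for Step~2 and for the estimates below.

In case (a), let $C\ne A$ be a class, and take $Q$ and $w$ as in~\eqref{eq:small}. At the point $z(Q,M)$ with $M=10^5n^32^m$, both $\lambda_C$ and $1-\E\one_w$ are at most $10^{-5}n^{-3}$. The proof of~\eqref{eq:small}, applied to $\Theta'+\eps'I$, gives
\[
|\tau_{C,i}|\,\E\one_w\le\sqrt{2n\lambda_C}+\Gamma\sqrt{\eps'}.
\]
By Step~2, $|\tau_{C,i}(z^0)|\le1/(100n)$. Equation~\eqref{eq:casea} then gives $\|e_i-y_A(z^0)\|\le1/4$.

In case (b), the Gram matrix of the non-zero functions $k_j$, $j\in A$, at $z^0$ is rational, positive definite, and of polynomial encoding length. Its eigenvalues are therefore at least $1/\Gamma$. Equation~\eqref{eq:caseb} gives $\|e_i-y_A(z^0)\|^2\le\Gamma\eps'\le1/16$.

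Thus two exposed allies satisfy $\|e_i-e_j\|\le1/2$. This implies $\Theta'_{ij}\ge7/8$, and so $\Theta_{ij}>0$.
\end{proof}

\section{Comparison with a truthful mechanism}
\label{sec:vcg}

We return to the information assumed in~\cite{CCE}, where the costs are known. One round now suffices for a test: provider $i$ \emph{passes} if $d[i]-g_{\{i\}}=c[i]$. An independent provider with stationary prices always passes. In this section we assume nothing about how the alliances behave.

Let $\cSP$ be the least cost of an enactment. Let $c^{-X}$ be the least cost of an enactment that avoids the providers in $X$, or $\infty$ if there is none.

\begin{theorem}\label{th:vcg}
Suppose that no enactment contains two services of the same provider, that $q=0$, and that $p\ge\cSP$. There is exactly one price vector at which all providers pass, and it is a Nash equilibrium of independent providers. In it, provider $i$ adds the same markup $x_i>0$ to each of its services. For every $X\subseteq\SSS$, in the original unit of money,
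\[
\sum_{i\in X}x_i\le\min(p,c^{-X})-\cSP+2m\eta.
\]
\end{theorem}

\begin{proof}
Take $\eta=1$. Treat refusal as an outcome $\emptyset$ of cost $p$, and let $\mu$ be the distribution of the user's choice on $\QQ\cup\{\emptyset\}$. The indicator of $F_{\{i\}}$ belongs to $L_i$, so it equals $h_{\{i\}}$. Hence $i$ passes exactly when its services carry a common markup $x_i$ with
\begin{equation}\label{eq:pass}
x_i\bigl(1-\mu(F_{\{i\}})\bigr)=1.
\end{equation}
Put $U(Q)=\sum_{i:Q\notin F_{\{i\}}}x_i-c(Q)$, so that $\mu$ is proportional to $e^U$. Equations~\eqref{eq:pass} say that $x$ is a critical point of the strictly concave function $\sum_i\ln x_i-\ln\sum_Qe^{U(Q)}$. There is at most one such point, and Lemma~\ref{lem:exist} provides one.

Let $\pi$ be the profit of $i$ at this point. By~\eqref{eq:pass}, $x_i=1+\pi$. Let $a_Q$ be the logit weight of outcome $Q$ without the markup of $i$. A markup $f\in L_i$ earns at most $\pi$ if and only if
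\[
\sum_{Q\in F_{\{i\}}}a_Qe^{-f(Q)}\bigl(f(Q)-\pi\bigr)\le\pi\sum_{Q\notin F_{\{i\}}}a_Q.
\]
Each term on the left is largest at $f(Q)=1+\pi$, and that choice gives equality. So no deviation is profitable.

Finally, $\ln\sum_Qe^{U(Q)}$ is the mean of $U$ under $\mu$ plus the entropy of $\mu$. The mean is at most $n-\cSP$ by~\eqref{eq:pass}, and the entropy is at most $m$. Hence $U(Q)\le2m-\cSP$ for every outcome. Apply this to the cheapest outcome that avoids $X$.
\end{proof}

For $X=\{i\}$, the quantity $\min(p,c^{-X})-\cSP$ is the profit of $i$ in the VCG mechanism for lowest-cost paths~\cite{NR} with reserve price $p$. So in these markets either some provider fails the test, or the prices are exactly the competitive ones and no provider earns more than its VCG profit plus $2m\eta$.

\section{Related work}

The network model, the detection question and the comparison with VCG come from Cohen, Cordeiro and Echabbi~\cite{CCE}. Their test rests on a formula for an imputation in the bargaining set. We do not use that formula, and it does not always give a stable imputation. Take two consecutive requirements with providers $a_1,a_2$ and $b_1,b_2,b_3$, all compatible, with zero costs and budget $1$. The formula pays $1/5$ to everyone. Provider $a_1$ can object against $b_1$ by offering $(1/4,1/2,1/4)$ to $(a_1,a_2,b_2)$. A counter-objection needs $a_2$ and all three providers $b_k$, and it cannot afford them.

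The closest work is in industrial organization. Bresnahan~\cite{Bres} and Lau~\cite{Lau} showed that variation in demand can identify conduct when costs are unknown. Nevo~\cite{Nevo} studied a matrix of conduct parameters for differentiated products, and the exogenous variation needed to identify it. Berry and Haile~\cite{BH} gave testable restrictions that can discriminate between oligopoly models. The comparison of implied costs in Algorithm~\ref{alg:flag} and the conduct matrix in~\eqref{eq:sdp} are ideas from this literature. Our contribution is to prove what the data determine for every network and every partition, with complements, singular demand and adversarial selection of prices, and to compute it without enumerating partitions. We know of no earlier result of this kind.

The logit rule on paths goes back to Dial~\cite{Dial}. The equal-markup property of a logit firm is classical, and Nocke and Schutz~\cite{NS18} give a general treatment. Formula~\eqref{eq:g} is its counterpart for services that can be bought together. The function in the proof of Theorem~\ref{th:vcg} is a logarithmic potential of the kind studied in~\cite{NS25}. For a deterministic buyer, Immorlica et al.~\cite{IKNS} and Babaioff, Nisan and Paes Leme~\cite{BNP} analyse the equilibria of such pricing games, including the coordination failure used in Section~\ref{sec:problem}.

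Other approaches use different evidence. Bajari and Ye~\cite{BY} test statistical properties of bids. Hartline, Long and Zhang~\cite{HLZ} audit the regret of a pricing algorithm. Xu et al.~\cite{Marg} show that tests on the bids of a single agent can miss a conspiracy that preserves each marginal distribution. Xu, Ling and Fang~\cite{XLF} learn a coalition structure by designing games for the agents to play, whereas our auditor only observes a given market. Relaxing a partition to a positive semidefinite matrix with unit diagonal is standard since Goemans and Williamson~\cite{GW}.

\section{Conclusion}

With a logit user, fluctuating demand and stationary prices, alliances in a service network can be detected without knowing any cost. Two rounds almost surely determine the footprint and the profit of every block. With fixed sharing rules, at most $2m$ rounds and a semidefinite program recover the partition on all exposed providers. Captive providers can be impossible to place.

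Three questions remain open. We do not know whether Theorem~\ref{th:main} holds for an alliance that is not rigid and changes its internal division adversarially, although Theorems~\ref{th:identify} and~\ref{th:flag} do. We have not treated mixed strategies. Finally, our algorithms use small price differences and constant costs. A statistical version that tolerates unobserved cost shocks would be the next step towards an audit of real markets.

\end{document}
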